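\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Logarithmic limits of empirical point processes\\ at exceptional points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an i.i.d.\ sample in $\R^d$ whose density is continuous and
positive on an open set $G$. Its scaled empirical point processes at
fixed distinct points of $G$ converge to independent Poisson
processes. We determine what one infinite sample does at all points of
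$G$ simultaneously, limit laws being understood as logarithmic
averages over the sample size. Almost surely, a law $Q$ is the joint
limit of the sequential empirical point processes at some $m$ distinct
points if and only if it is scale invariant and each of its $j$-point
marginals has cost at most $j$. The cost $I$ is the relative entropy
rate with respect to independent Poisson processes plus the mean
number of points at the origin. The $m$-tuples with limit $Q$ then
form a set of Hausdorff dimension $d(m-I(Q))$. The same holds for
dependent samples whose conditional densities are locally uniformly
bounded and equicontinuous and have a positive deterministic Ces\`aro
limit. Applications give explicit criteria for inhomogeneous and for
dependent Poisson limits, and the exact range of the long-run bias of
reciprocal nearest-neighbour density estimates.
\end{abstract}

\noindent{\bf Keywords:} point processes; local empirical processes;
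compensators; relative entropy; Hausdorff dimension; density estimation

\noindent{\bf Running title:} Limits at exceptional points

\section{Introduction}

Local statistical procedures see only the observations near a given
location, and their asymptotic theory rests on the point process that
these observations form. The usual limit theorems fix the location
before the data are drawn. A density estimate, however, is computed
everywhere from one sample, and the locations that attract attention
are chosen by that sample. This paper asks which local limits can then
appear, and on how large a set.

Let $Y_1,Y_2,\ldots$ be i.i.d.\ in $\R^d$, with a density $f$ that is
continuous and positive on an open set $G$. For $x\in G$ the
sequential empirical point process is
\begin{equation}\label{xi}
\xi^{(n)}(x)=\sum_{i\ge1}\delta_{\left(i/n,\ (nf(x))^{1/d}(Y_i-x)\right)} .
\end{equation}
Keeping the points with $i\le n$ and forgetting the first coordinate
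gives the scaled empirical point process $N^{(n)}(x)$. Dabrowski,
Ivanoff and Kulik (2006) showed by a compensator argument that such
processes, taken at finitely many fixed points, converge to independent
Poisson processes. They deduced that nearest-neighbour density
estimates have independent inverse gamma limits.

For a single realization, a limit law has to be a frequency over the
sample size. Since $\xi^{(n)}(x)$ is renewed only when $n$ is
multiplied by a constant, the appropriate weights are logarithmic, as
in the almost sure limit theorems of Brosamler (1988) and Schatte
(1988) for sums, and of Fahrner and Stadtm\"uller (1998) for maxima.
Let $G^{(m)}$ be the set of $m$-tuples $x=(x_1,\ldots,x_m)$ of distinct
points of $G$, and put
\begin{equation}\label{logav}
\LL_n(x)=\Big(\sum_{i=1}^n\frac1i\Big)^{-1}\sum_{i=1}^n\frac1i\,
\delta_{(\xi^{(i)}(x_1),\ldots,\xi^{(i)}(x_m))} .
\end{equation}

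The aim of this paper is to find all limits of $\LL_n(x)$, for all
$x\in G^{(m)}$, outside a single null set. Each scale-invariant law $Q$
has a cost $I(Q)$. Theorem~\ref{main} states that $Q$ occurs exactly
when every group of $j$ of its coordinates costs at most $j$, and that
it then occurs on a set of dimension $d(m-I(Q))$. The boundary cases
are included. Thus both the Poisson law and the independence fail at
exceptional points, and one inequality for each group of coordinates
says how far they can fail. The cost is not entropy alone: observations
that stay abnormally close to $x_j$ leave points at the origin in the
limit, and each of these costs one unit.

Earlier results on exceptional points concern particular statistics.
Deheuvels and Mason (1995) found the dimension of the set where
empirical increments are infinitely often large, following Orey and
Taylor (1974) for Brownian motion. Random covering asks whether a
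shrinking ball about $x$ is hit; see Kahane (1985), and Koivusalo, Liao
and Persson (2021) and Hu, Li and Wang (2026) for the uniform version.
The closest results known to us are those of Barral and Fan (2005), who
obtained the dimension spectrum of the number of random arcs covering a
point of the circle, and of Attia and Barral (2014), who treated all
level sets of a vector-valued branching random walk simultaneously.
These describe a finite-dimensional average at one point.
Theorem~\ref{main} describes the law of the whole local process,
jointly at several points, and it also covers a class of dependent
samples without a mixing assumption.

Several ideas are borrowed. Averaging over magnifications is the
scenery method of fractal geometry (see Hochman, 2010). The entropy
rate is the large deviation rate of Donsker and Varadhan (1983) and
Georgii and Zessin (1993), and it was linked to logarithmic averages by
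March and Sepp\"al\"ainen (1997). The conditions on groups of
coordinates arise as in the mutual covering lemma of El Gamal and van
der Meulen (1981). Reaching all laws by concatenating countably many
approximations is the strategy of Attia and Barral (2014).

We proceed as follows. Section~\ref{sec2} defines the cost and uses the
compensator to embed the sample in one Poisson process.
Section~\ref{sec3} states and proves the main theorem.
Section~\ref{sec4} evaluates the cost for inhomogeneous Poisson limits,
for dependent Poisson limits at two points, and for nearest-neighbour
density estimates.

\section{Notation and background: Point processes, entropy and
compensators}\label{sec2}

Throughout, $|\cdot|$ is the maximum norm, $B(r)=[-r,r]^d$, and
dimension means Hausdorff dimension. Let $S=[0,\infty)\times\R^d$, with
origin $o$. Let $\Xi$ be the Polish space of locally finite counting
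measures on $S$ with the vague topology. Multiple points are allowed.
We write $P$ for the law of the unit rate Poisson process on $S$, and
$P^m$ for its $m$-fold product. The maps
$$g_s(t,y)=(e^{-s}t,\,e^{s/d}y),\qquad s\in\R,$$
preserve Lebesgue measure. They act on $\Xi$ by moving the points, and
on $\Xi^m$ by acting on each coordinate. A law on $\Xi^m$ is
\emph{invariant} if every $g_s$ preserves it. We write $\xi-x$ for
$\xi$ translated by $-x$ in the space variable, coordinatewise in the
case of $m$-tuples.

A convenient metric on $\Xi$ is the following. Let $\rho(\xi,\xi')$ be
the infimum of those $\delta$ for which some points of $\xi$ can be
matched one-to-one with points of $\xi'$ at distance at most $\delta$,
every unmatched point $z$ of either configuration having
$(1+|z|)^{-1}\le\delta$. The triangle inequality holds because
$(1+|z|)^{-1}$ is 1-Lipschitz. The topology is the vague one, since
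vague convergence means convergence of the points in every ball whose
boundary is not charged by the limit (Resnick, 1987, Proposition 3.13).
Clearly $\rho\le1$, $\rho(\xi,\xi-x)\le|x|$, and
\begin{equation}\label{metric}
\rho(\xi,\xi')\le 1/R\ \mbox{ if $\xi=\xi'$ on $\{|z|<R\}$},\qquad
\lim_{u\to0}\sup_\xi\rho(g_u\xi,\xi)=0 .
\end{equation}
On $\Xi^m$ we use the maximum of $\rho$ over the coordinates. For laws
on $\Xi^m$, let $\|Q-Q'\|$ be the supremum of $|\int F\,d(Q-Q')|$ over
1-Lipschitz $F$. This distance is at most 1 and metrizes weak
convergence. For $\xi\in\Xi^m$ put
$$L_{a,b}(\xi)=\frac1{b-a}\int_a^b\delta_{g_s\xi}\,ds,\qquad L_T=L_{0,T}.$$
Integrating the bound on translations gives
\begin{equation}\label{shift}
\|L_T(\xi-x)-L_T(\xi)\|\le d\,e^{T/d}|x|/T .
\end{equation}

Let $Q$ be an invariant law on $\Xi^m$. Let $H_T(Q)$ be the relative
entropy of $Q$ with respect to $P^m$ when all coordinates are
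restricted to the slab $(1,e^T]\times\R^d$. Disjoint slabs are
independent under $P^m$, so $H_T(Q)$ is superadditive in $T$, and
$$h(Q):=\lim_{T\to\infty}H_T(Q)/T=\sup_{T>0}H_T(Q)/T .$$
The \emph{cost} of $Q$ is
\begin{equation}\label{cost}
I(Q)=h(Q)+\E_Q\sum_{j=1}^m\xi_j(\{o\})\ \in[0,\infty].
\end{equation}
It is convex, and $I(P^m)=0$. For non-empty $J\subset\{1,\ldots,m\}$
let $Q_J$ be the law of $\xi_J=(\xi_j)_{j\in J}$. We call $Q$
\emph{admissible} if it is invariant and
$$I(Q_J)\le\#J\quad\mbox{for every non-empty }J,$$
and \emph{strictly admissible} if all these inequalities are strict.

\begin{lem}\label{inv}
Let $Q$ be invariant.

{\rm(a)} With $Q$-probability one, no coordinate has a point other than
$o$ on $\{t=0\}\cup\{y=0\}$. For fixed $t_0>0$, almost surely none has
a point on $\{t=t_0\}$.

{\rm(b)} The image $Q'$ of $Q$ under $g_{u_1}\times\cdots\times g_{u_m}$
is invariant, and $I(Q'_J)=I(Q_J)$ for all $J$.
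\end{lem}

\pf (a) The law of $\xi_j((0,u]\times\{0\})$ does not depend on $u$,
and by local finiteness this count tends to $0$ as $u\downarrow0$.
Hence it vanishes almost surely. The set $\{0\}\times\{0<|y|\le u\}$ is
treated in the same way. Only countably many hyperplanes $\{t=t_0\}$
can be charged with positive probability, so by invariance none with
$t_0>0$ is.

(b) The map commutes with $g_s$, preserves $P^m$, and does not change
the number of points at $o$. If all $|u_j|\le A$, then
$H_T(Q'_J)\le H_{T+2A}(Q_J)$. Thus $h(Q'_J)\le h(Q_J)$, and equality
follows by symmetry. \eop

Entropy can be computed from the compensator. Use the coordinates
$s=\log t$ and $y'=t^{1/d}y$, in which $dt\,dy=ds\,dy'$. Suppose that
point processes on the slab have compensators
$\lambda_j(s,y')\,ds\,dy'$ with respect to their joint history. By the
likelihood formula of Jacod (1975), their entropy relative to $P^m$ is
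\begin{equation}\label{jacod}
\E\sum_j\int_0^T\!\!\int\varphi(\lambda_j(s,y'))\,dy'\,ds,\qquad
\varphi(u)=u\log u-u+1 .
\end{equation}
We need this only in Section~\ref{sec4}, where $\lambda_j$ is either
deterministic or equal to 1 outside a bounded set.

We now state the assumption on the sample. Let $(Y_i)$ be adapted to a
filtration $({\cal F}_i)$, and let $G\subset\R^d$ be open and non-empty.

\medskip\noindent{\bf Condition (C).} {\it On $G$, the conditional law
of $Y_i$ given ${\cal F}_{i-1}$ has a density $f_i$. All the $f_i$
belong to one deterministic family that is uniformly bounded and
equicontinuous on compact subsets of $G$. For each $y\in G$,
$n^{-1}\sum_{i\le n}f_i(y)\to f(y)$ almost surely, where $f$ is
deterministic and positive.}
\medskip

The function $f$ is then continuous on $G$, and we use it in
(\ref{xi}).

\begin{ex}{\rm
Condition (C) holds for an i.i.d.\ sample whose density is continuous
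and positive on $G$. It also holds for
$Y_i=Z_i+\psi(Z_{i-1},Z_{i-2},\ldots)$, where $\psi$ is measurable and
the $Z_i$ are i.i.d.\ with a bounded, uniformly continuous density.
There the $f_i$ are translates of that density. The ergodic theorem
identifies $f$ with the marginal density, and we take $G=\{f>0\}$.
Long-memory linear processes with such innovations are included.}
\end{ex}

The last result of this section changes time by the compensator,
separately at each location. The device goes back to Merzbach and
Nualart (1986), and is closely related to the soft local times of Popov
and Teixeira (2015).

\begin{lem}\label{embed}
Under {\rm(C)} there is, on a product extension of the probability
space, a process $\Pi$ with law $P$ such that almost surely, for every
$x\in G$,
$$\rho\big(\xi^{(n)}(x),\,g_{\log(nf(x))}(\Pi-x)\big)\to0 .$$
\end{lem}

\pf Take i.i.d.\ standard exponential variables $E_i$, independent of
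the filtration, and put $A_n(y)=\sum_{i\le n}E_if_i(y)$. By (C) and the
martingale strong law, $A_n(y)/n\to f(y)$ almost surely for each
$y\in G$. The functions $A_n/n$ are almost surely equicontinuous on
compact sets, so almost surely the convergence is locally uniform.

For $Y_i\in G$ let $\tau_i=A_i(Y_i)$. Let $\psi\ge0$ be continuous with
compact support in $[0,\infty)\times G$. Put $u=1-e^{-\psi}$ and
$$M_n=\exp\Big(-\sum_{i\le n,\,Y_i\in G}\psi(\tau_i,Y_i)
+\int_G\int_0^{A_n(y)}u(t,y)\,dt\,dy\Big).$$
Write $U(r)=\int_G\int_{A_{n-1}(y)}^{A_{n-1}(y)+rf_n(y)}u\,dt\,dy$.
Given ${\cal F}_{n-1}$ and $E_1,\ldots,E_{n-1}$, the mean of
$M_n/M_{n-1}$ is
$$\int_0^\infty e^{-r}e^{U(r)}(1-U'(r))\,dr=1 .$$
So $M_n$ is a bounded martingale. Letting $n\to\infty$ gives
$\E\exp(-\sum\psi(\tau_i,Y_i))=\exp(-\int u)$. Hence the points
$(\tau_i,Y_i)$ form a unit rate Poisson process on
$[0,\infty)\times G$. Complete it independently outside $G$ to obtain
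$\Pi$.

Fix $x\in G$, $R\ge1$ and $0<\delta<1/2$. There are a neighbourhood of
$x$ in $G$ and a finite $C$ such that
$|\tau_i/f(x)-i|\le\delta i+C$ whenever $Y_i$ lies in that
neighbourhood. For large $n$, every point of norm at most $R$ in either
configuration comes from such an index, and has $i/n\le2R+1$. Matching
the points with the same index bounds the upper limit of $\rho$ by
$\max(1/R,\delta(2R+1))$. Let $\delta\to0$ and then $R\to\infty$. \eop

\section{Logarithmic limits at arbitrary points}\label{sec3}

\begin{thm}\label{main}
Assume {\rm(C)}. With probability one, the following statements hold
for all $m\ge1$.

{\rm(i)} For every $x\in G^{(m)}$ the sequence $\LL_n(x)$ is relatively
compact, and all its limit points are admissible.

{\rm(ii)} For every $a\in[0,m]$, the set of $x\in G^{(m)}$ at which
some limit point has cost at least $a$ has dimension at most $d(m-a)$.

{\rm(iii)} For every admissible law $Q$ on $\Xi^m$ and every non-empty
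open $O\subset G^{(m)}$, the set $\{x\in O:\LL_n(x)\to Q\}$ is
non-empty, and
$$\dim\{x\in O:\LL_n(x)\to Q\}=d\,(m-I(Q)).$$
\end{thm}

By Lemma~\ref{inv}(a), the only invariant law of cost zero is $P^m$.
Part (ii) therefore gives independent Poisson limits at Lebesgue almost
every $x$. Any suitably continuous statistic can be treated as follows.

\begin{cor}\label{contr}
The following holds on the event of Theorem~\ref{main}. Let $\Psi$ be a
Borel map from $\Xi^m$ to a metric space, continuous almost everywhere
for each invariant law, and let $\cal N$ be a set of laws on that
space. Consider the set of $x\in G^{(m)}$ at which the image law
$\Psi\LL_n(x)$ converges to a member of $\cal N$, and the set at which
it has a limit point in $\cal N$. Both are empty if no admissible $Q$
has $\Psi Q\in\cal N$. Otherwise both are non-empty, with dimension
$$d\,\big(m-\inf\{I(Q):Q\mbox{ admissible},\ \Psi Q\in{\cal N}\}\big).$$
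\end{cor}

\pf By (i) and the continuous mapping theorem, the limit points of
$\Psi\LL_n(x)$ are the images of those of $\LL_n(x)$. Apply (ii) and
(iii). \eop

We first reduce the theorem to the Poisson process of
Lemma~\ref{embed}. Put
$$\Pi_x=(\Pi-x_1,\ldots,\Pi-x_m),\qquad
\sigma_x=g_{\log f(x_1)}\times\cdots\times g_{\log f(x_m)} .$$
Since $\log(1+1/i)\sim1/i$, Lemma~\ref{embed} and (\ref{metric}) show
that almost surely
\begin{equation}\label{reduce}
\|\LL_n(x)-\sigma_xL_{\log n}(\Pi_x)\|\to0\quad\mbox{for all }x\in G^{(m)} .
\end{equation}
Thus $Q$ is the limit, or a limit point, of $\LL_n(x)$ exactly when
$\sigma_x^{-1}Q$ is the limit, or a limit point, of $L_T(\Pi_x)$ as
$T\to\infty$. By Lemma~\ref{inv}(b), $\sigma_x$ affects neither
admissibility nor cost.

A \emph{cube of generation $n$}, in $\R^d$ or $\R^{dm}$, is a closed
triadic cube of side $3^{-n}$. We put $\ell_n=nd\log3$, so that this
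side equals $e^{-\ell_n/d}$.

\subsection{Necessary conditions}

Let $v(y)=(2|y|)^d$ and $O_\eps=\{(t,y)\in S:t<1,\ v(y)<\eps\}$, an open
neighbourhood of $o$ in $S$. As $s$ runs through $[0,\ell]$, the point
$g_s(t,y)$ spends time at most $\log^+\big(\eps/((t\vee1)v(y))\big)$ in
$O_\eps$, and no time at all if $t>e^\ell$. For $0<\beta<1$ and any
$\eps>0$, the exponential formula for the Poisson process gives
\begin{equation}\label{horn}
\log\E_P\exp\Big(\beta\int_0^\ell(g_s\xi)(O_\eps)\,ds\Big)
\le\int_0^{e^\ell}\!\!\int_0^{\eps/(t\vee1)}
\Big(\frac{\eps}{(t\vee1)v}\Big)^\beta dv\,dt
=\frac{\eps(1+\ell)}{1-\beta}.
\end{equation}
The critical value $\beta=1$ is the source of the second term in
(\ref{cost}).

\begin{lem}\label{upper}
Let $Q$ be invariant on $\Xi^m$ and let $a<I(Q)$. There are $\delta>0$
and $C<\infty$ such that $P^m(\|L_\ell-Q\|<\delta)\le Ce^{-a\ell}$ for
all $\ell\ge1$.
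\end{lem}

\pf By the variational formula for entropy and Lemma~\ref{inv}(a),
$H_T(Q)$ is the supremum of $\E_Q\Phi-\log\E_{P^m}e^\Phi$ over bounded
measurable functions $\Phi$ of the restrictions to
$S_T=(1,e^T)\times(\R^d\setminus\{0\})$. Such a function can be
approximated boundedly in $L^1(Q+P^m)$ by continuous functions of
finitely many integrals $\int\psi\,d\xi_j$ with $\psi\in C_c(S_T)$.
We can therefore find $T$, $\beta\in(0,1)$, $a'>a$, and a bounded
continuous $\Phi$ depending only on the points in a compact
$K\subset S_T$, such that
$$\E_{P^m}e^\Phi=1,\qquad
T^{-1}\E_Q\Phi+\beta\,\E_Q\sum_j\xi_j(\{o\})>a' .$$
For each $r$, the variables $\Phi(g_{r+iT}\xi)$, $i\ge0$, are i.i.d.\
under $P^m$. Jensen's inequality in $r\in[0,T]$ then gives
\begin{equation}\label{jensen}
\E_{P^m}\exp\Big(\frac1T\int_0^\ell\Phi(g_s\xi)\,ds\Big)\le e^{\sup|\Phi|}.
\end{equation}

The function $tv(y)$ is preserved by $g_s$ and is bounded away from
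zero on $K$. For small $\eps$ the orbits of $K$ and $O_\eps$ are thus
disjoint, and the integrals in (\ref{horn}) and (\ref{jensen}) are
independent. Take $\eps$ so small that also $m\eps/(1-\beta)<a'-a$, and
put
$$F(\xi)=\Phi(\xi)/T+\beta\sum_j\xi_j(O_\eps).$$
This function is lower semicontinuous and bounded below, so
$\{Q':\int F\,dQ'>a'\}$ is an open set containing $Q$. By Markov's
inequality, (\ref{horn}) and (\ref{jensen}), the probability that
$L_\ell$ lies in this set is at most $Ce^{-a\ell}$. \eop

\noindent{\bf Proof of Theorem~\ref{main} (i) and (ii):}
We begin with tightness. The set $U_R=\{t<R,\ v(y)<R\}$ is the image of
$O_{R^2}$ under $g_{-\log R}$. By invariance and (\ref{horn}) with
$\beta=1/2$,
$$P\Big(\int_0^\ell(g_s\xi)(U_R)\,ds>(4R^2+4)\ell\Big)\le e^{2R^2}e^{-2\ell}.$$
A bounded subset of $\R^d$ meets $O(e^{\ell_n})$ cubes of generation
$n$. By the Borel--Cantelli lemma, for large $n$ this event, with
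$\ell=\ell_n$ and $\xi=\Pi-c$, fails at all their centres $c$.
Replacing $c$ by another point of its cube moves $g_s(\Pi-c)$ by at
most $1/2$ for $s\le\ell_n$. Hence almost surely
$$\limsup_{T\to\infty}\int\xi(K)\,L_T(\Pi-x)(d\xi)<\infty$$
for all $x\in\R^d$ and all compact $K\subset S$. This gives tightness
of each marginal of $L_T(\Pi_x)$, and so of $L_T(\Pi_x)$. Its limit
points are invariant because $\|g_uL_T-L_T\|\le2|u|/T$.

Now fix a rational $a$. To each invariant $Q$ with $I(Q)>a$ attach the
radius $\delta_Q$ of Lemma~\ref{upper}. By separability, countably many
of the open balls with centre $Q$ and radius $\delta_Q/2$ cover all such
laws. Fix one of them. Fix also $\eta>0$, and consider only tuples in a
bounded open set whose coordinates are more than $2\eta$ apart.

If $L_T(\Pi_x)$ has a limit point in the chosen ball, then by
(\ref{shift}), for infinitely many $n$, the tuple $x$ lies in a cube of
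generation $n$ whose centre $c$ satisfies
\begin{equation}\label{hit}
\|L_{\ell_n}(\Pi_c)-Q\|<2\delta_Q/3 .
\end{equation}
We can couple $\Pi_c$ with a $\xi$ of law $P^m$ so that they agree on
$\{|y|<\eta\}$. By (\ref{metric}),
$\|L_\ell(\Pi_c)-L_\ell(\xi)\|\le d/(\eta\ell)$. For large $n$, the
event (\ref{hit}) therefore has probability at most $Ce^{-a\ell_n}$.
The expected number of cubes of generation $n$ that satisfy it is
$O(e^{(m-a)\ell_n})$.

If $a>m$, almost surely there are only finitely many such cubes in all.
If $a\le m$ and $\gamma>d(m-a)$, the sum of the $\gamma$th powers of
their diameters is almost surely finite. Take the countable union over
the balls, the bounded sets and $\eta$. The set of tuples with a limit
point of cost greater than $a$ is then empty if $a>m$, and has
dimension at most $d(m-a)$ otherwise. This holds almost surely for all
rational $a$ and all $m$, which proves (ii). Applied to each subtuple
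$(x_j)_{j\in J}$, it also gives admissibility. \eop

\subsection{Construction of the exceptional points}

We approximate $Q$ first by a law on one block of scales, and then by
an event. We next show that every small cube contains many smaller
cubes on which this event occurs repeatedly. Since this holds for
\emph{every} cube, the final construction is deterministic, and no null
set depends on $Q$.

Put $W_\ell=(1,e^\ell]\times B(1/2)$, and let $\xi^{[\ell]}$ be the
restriction of all coordinates of $\xi$ to $W_\ell$. If $\xi$ has no
point in $[0,1]\times B(1/2)$, then (\ref{metric}) gives
$\rho(g_s\xi,g_s\xi^{[\ell]})\le2e^{-s/d}+e^{s-\ell}$, and hence
\begin{equation}\label{local}
\|L_\ell(\xi)-L_\ell(\xi^{[\ell]})\|\le(2d+1)/\ell .
\end{equation}
Call an $m$-tuple of configurations in $W_\ell$ \emph{clear} if it has
no point with $|y|\le e^{-\ell/d}$. This condition prevents the points
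of one block from disturbing the next.

\begin{lem}\label{block}
Let $Q$ be admissible and $\eta>0$. For all large $T$ there is a law
$\nu$ on clear $m$-tuples in $W_T$ such that $\|\E_\nu L_T-Q\|<\eta$,
and such that for every $J$ the entropy of $\nu_J$ relative to
independent unit Poisson processes on $W_T$ is at most
$T(I(Q_J)+\eta)$.
\end{lem}

\pf Put $r=e^{-T/d}$ and
$$Z=(1,e^T]\times B(2r),\qquad D=W_T\setminus Z,\qquad
A=(1,2]\times(B(2r)\setminus B(r)).$$
For large $T$ we have $A\subset Z\subset W_T$. The volume of $Z$ is at
most $4^d$, and that of $A$ is at least $e^{-T}$. Let $\xi$ have law
$Q$, fix an integer $K$, and put $\kappa_j=\xi_j(\{o\})\wedge K$. Let
$\zeta_j$ consist of the points of $\xi_j$ in $D$, together with
$\kappa_j$ independent uniform points in $A$. Then $\zeta$ is clear.
Let $\nu$ be its law.

The law of $\kappa$ uniform points in $A$ has density at most
$e^{4^d}\kappa!\,e^{\kappa T}$ with respect to the Poisson law on $Z$,
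and different values of $\kappa$ give disjoint supports. Condition on
the points in $D$ and use the chain rule. The entropy of $\nu_J$ is
then at most
$$H_T(Q_J)+\sum_{j\in J}(4^d+\log K!+T\,\E\kappa_j)
\le T\,I(Q_J)+m(4^d+\log K!).$$

It remains to compare $g_s\zeta$ with $g_s\xi$ for $u\le s\le T-u$. Fix
$R$ and take $u$ with $e^{u/d}>2R$. Under $g_s$, the added points move
to within $2e^{-u/d}<1/R$ of $o$. A point of $\xi_j$ outside $D$ moves
either outside $\{|z|\le R\}$ or into
$$X_u=\{z=(t,y):|z|\le R,\ \min(t,|y|)\le2e^{-u/d}\}.$$
The probability that $g_s\xi$ has a point in $X_u\setminus\{o\}$ does
not depend on $s$. It tends to $0$ as $u\to\infty$ by
Lemma~\ref{inv}(a). If there is no such point and all
$\xi_j(\{o\})\le K$, we match the points at $o$ with the added points
and obtain $\rho(g_s\zeta,g_s\xi)\le1/R$. So $R$, $K$ and $u$ can be
chosen, independently of $T$, to make
$\E\rho(g_s\zeta,g_s\xi)<\eta/2$. Then
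$\|\E_\nu L_T-Q\|\le\eta/2+2u/T$, and both claims hold for large $T$.
\eop

\begin{lem}\label{event}
Let $Q$ be strictly admissible and $\eps>0$. For arbitrarily large
integers $q$, with $\ell=\ell_q$ and $b=3^{d(q-1)}$, there is a Borel
set $\Gamma$ of clear $m$-tuples in $W_\ell$ with the following
properties, where $p=P^m(\xi^{[\ell]}\in\Gamma)$.

{\rm(a)} $\|L_\ell(\zeta)-Q\|<\eps$ for all $\zeta\in\Gamma$.

{\rm(b)} $b^mp\ge e^{(m-I(Q)-\eps)\ell}$.

{\rm(c)} $P^m(\xi^{[\ell]}\in\Gamma\mid\xi_J)\le p\,(b/2)^{\#J}$ almost
surely, for every $J$.
\end{lem}

\pf Choose $0<\eta<\eps/3$ with $I(Q_J)+5\eta<\#J$ for all non-empty
$J$. Take $\nu$ from Lemma~\ref{block}, where $T$ is a multiple of
$d\log3$ and $(2d+1)/T<\eta$. Let $\ell=MT$, and let
$\zeta^0,\ldots,\zeta^{M-1}$ be independent with law $\nu$. Place
$g_{-iT}\zeta^i$ in the box $g_{-iT}W_T$, and fill the rest of $W_\ell$
with independent unit Poisson processes. Call the result $\zeta$.

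Because each $\zeta^i$ is clear, $\zeta$ is clear and $g_{iT}\zeta$ has
no point in $[0,1]\times B(1/2)$. Also $(g_{iT}\zeta)^{[T]}=\zeta^i$.
By (\ref{local}), $L_\ell(\zeta)$ is within $\eta$ of
$M^{-1}\sum_iL_T(\zeta^i)$. The law of large numbers now gives
$\|L_\ell(\zeta)-Q\|<3\eta$ with probability tending to one as
$M\to\infty$.

Let $D_J$ be the density of the law of $\zeta_J$ with respect to
independent unit Poisson processes on $W_\ell$. Then $\log D_J(\zeta_J)$
is a sum of $M$ i.i.d.\ integrable variables. Their mean is the entropy
of $\nu_J$, which we write as $Th_J$, so that $h_J\le I(Q_J)+\eta$.
Let $\Gamma$ be the set of clear tuples that satisfy (a) and
$$|\log D_J-\ell h_J|\le\eta\ell\quad\mbox{for all non-empty }J .$$
For large $M$, $\zeta$ lies in $\Gamma$ with probability at least $1/2$.

Write $D_*$ and $h_*$ when $J=\{1,\ldots,m\}$. Then
$p\ge\frac12e^{-(h_*+\eta)\ell}$. Since $b=3^{-d}e^\ell$, this gives
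(b) for large $M$. Moreover $\E_{P^m}[D_*\mid\xi_J]=D_J$, and
$D_J\le e^{(h_J+\eta)\ell}$ on $\Gamma$. Therefore
\begin{align*}
P^m(\xi^{[\ell]}\in\Gamma\mid\xi_J)
&\le e^{-(h_*-\eta)\ell}\,\E_{P^m}[D_*1_\Gamma\mid\xi_J]
\le e^{(h_J-h_*+2\eta)\ell}\\
&\le2p\,e^{(h_J+3\eta)\ell}\le2p\,e^{(\#J-\eta)\ell}.
\end{align*}
This gives (c) for large $M$. For empty $J$, (c) is trivial. \eop

Put $n^+=n+\lfloor\sqrt n\rfloor$ and $\Delta_n=\ell_{n^+}-\ell_n$. A
cube in $\R^{dm}$ of generation $n^+$ is \emph{$(Q,\eps)$-good} if
$$\|L_{\ell_n,\ell_{n^+}}(\Pi_x)-Q\|<\eps\quad\mbox{for all $x$ in the cube.}$$

\begin{prop}\label{every}
Let $Q$ be strictly admissible, let $\eps>0$, and fix a bounded subset
of $\R^{dm}$. Almost surely, for all large $n$, every cube
$C_1\times\cdots\times C_m$ of generation $n$ in that subset, with
distinct factors, contains at least $e^{(m-I(Q)-2\eps)\Delta_n}$ cubes
of generation $n^+$ that are $(Q,2\eps)$-good.
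\end{prop}

\pf Take $q,\ell,b,\Gamma,p$ from Lemma~\ref{event}, with
$(3d+1)/\ell<\eps/2$. The \emph{double} of a cube in $\R^d$ has the same
centre and twice the side. The \emph{$k$-children} of a cube of
generation $n$ in $\R^d$ are the central cubes of generation $n+k$
within its $3^{d(k-1)}$ subcubes of generation $n+k-1$. Their doubles
are disjoint and lie in the interior of the original cube.

\smallskip\noindent\emph{The trees.}
Write $\lfloor\sqrt n\rfloor=k+rq$ with integers $k,r$ and
$n^{1/4}\le k<n^{1/4}+q$. Put $s_i=\ell_{n+k+iq}$. Given
$C_1\times\cdots\times C_m$, form $3^{d(k-1)}$ \emph{roots}
$A_1\times\cdots\times A_m$, where $A_j$ is a $k$-child of $C_j$ and no
child is used twice. Each root is level $0$ of a tree. The $b^m$
successors of a vertex are all the products of $q$-children of its
factors.

Call a root \emph{open} if $\Pi$ has no point with $t\le e^{s_0}$ over
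the doubles of its factors. This has probability $e^{-2^dm}$. Call a
vertex at level $i\ge1$ with centre $c$ \emph{open} if
$$(g_{s_{i-1}}\Pi_c)^{[\ell]}\in\Gamma .$$
The $j$th coordinate here involves only the points with
$e^{s_{i-1}}<t\le e^{s_i}$ over the double of the $j$th factor of the
parent. So the event has probability $p$, different levels are
independent, and different trees are independent. Let $Z$ be the number
of vertices at level $r$ of a given tree that are open together with
all their ancestors.

\smallskip\noindent\emph{These vertices are good.}
Along an open line of descent, $\Pi$ has no point with $t\le e^{s_i}$
over the doubles of the factors at level $i$. This follows by
induction, because the doubles are nested and $\Gamma$ consists of clear
tuples. Hence, if $c$ is the centre at level $i$, then
$g_{s_{i-1}}\Pi_c$ has no point in $[0,1]\times B(1/2)$. For $x$ in the
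last cube of the line, (\ref{local}), (\ref{shift}) and
Lemma~\ref{event}(a) give
$$\|L_{s_{i-1},s_i}(\Pi_x)-Q\|\le\eps+(3d+1)/\ell<3\eps/2,\qquad 1\le i\le r .$$
The remaining interval $[\ell_n,s_0]$ has length $o(\Delta_n)$. The
last cube is therefore $(Q,2\eps)$-good when $n$ is large.

\smallskip\noindent\emph{There are many of them.}
Condition on the root being open, so that $\E Z=(b^mp)^r$. Take two
lines of descent. At level $i$, let $J$ be the set of $j$ for which
their parents at level $i-1$ have the same $j$th factor. The
coordinates outside $J$ for the second line involve regions disjoint
from those of its coordinates in $J$ and from all those of the first
line. By Lemma~\ref{event}(c), both vertices at level $i$ are open with
probability at most $p^2(b/2)^{\#J}$.

Both lines are thus open with probability at most
$p^{2r}\prod_j(b/2)^{u_j}$, where $u_j$ counts the levels
$0,\ldots,r-1$ at which their $j$th factors agree. For two independent
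uniformly chosen lines the $u_j$ are independent, and $u_j=u$ has
probability at most $b^{1-u}$. Therefore
$$\frac{\E Z^2}{(\E Z)^2}\le\Big(\sum_{u\ge1}(b/2)^ub^{1-u}\Big)^m=b^m .$$
By the Paley--Zygmund inequality, each tree has $Z\ge\frac12(b^mp)^r$
with unconditional probability at least $c_0=e^{-2^dm}/(4b^m)$. Since
$r\ell/\Delta_n\to1$, Lemma~\ref{event}(b) gives
$\frac12(b^mp)^r\ge e^{(m-I(Q)-2\eps)\Delta_n}$ for large $n$.

All the trees in a given cube fail with probability at most
$\exp(-c_03^{d(n^{1/4}-1)})$. There are $O(3^{dmn})$ cubes to consider,
and the Borel--Cantelli lemma completes the proof. \eop

\noindent{\bf Proof of Theorem~\ref{main} (iii):}
For each rational $a$, choose a countable dense subset of the strictly
admissible laws of cost less than $a$. Let $\cal D$ be the union of
these subsets. We work on the event of probability one on which
(\ref{reduce}) holds and Proposition~\ref{every} applies to all members
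of $\cal D$, all rational $\eps$ and all bounded sets.

If $Q'$ is admissible and $0<\delta<1$, then by convexity
$(1-\delta)Q'+\delta P^m$ is strictly admissible and costs at most
$I(Q')$. So for every $\eps>0$, some member of $\cal D$ lies within
$\eps$ of $Q'$ and costs less than $I(Q')+\eps$.

Now fix an admissible $Q$ and a cube $C\subset O$. Every subcube of $C$
has distinct factors. For $x\in C$ put $Q_x=\sigma_x^{-1}Q$. These laws
are admissible with cost $I(Q)$. They depend continuously on $x$ by
(\ref{metric}), and so form a compact set. For each $\eps$, finitely
many members of $\cal D$ therefore approximate all of them in the above
sense. It follows that there are $\eps_n\to0$ with this property: for
all large $n$, every subcube of $C$ of generation $n$, with centre $c$,
contains at least
$$K_n=\big\lceil e^{(m-I(Q)-\eps_n)\Delta_n}\big\rceil\ge1$$
cubes of generation $n^+$ that are $(Q_c,\eps_n)$-good.

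Take $n_1$ large and put $n_{i+1}=n_i^+$. Select one subcube of $C$ of
generation $n_1$. In each selected cube of generation $n_i$, select
$K_{n_i}$ such good cubes. The limit set $F$ is compact and non-empty.
For $x\in F$, the centres of the selected cubes containing $x$ tend to
$x$, and so
$$\|L_{\ell_{n_i},\ell_{n_{i+1}}}(\Pi_x)-Q_x\|\to0 .$$
As $n_{i+1}/n_i\to1$, averaging gives $L_T(\Pi_x)\to Q_x$. By
(\ref{reduce}), $\LL_n(x)\to Q$.

Finally, divide unit mass equally among the selected cubes at each
step. A selected cube of generation $n_i$ receives mass at most
$3^{-d(m-I(Q)-o(1))n_i}$. A set with diameter in
$(3^{-n_{i+1}},3^{-n_i}]$ meets at most $3^{dm}$ cubes of that
generation. The mass distribution principle (Falconer, 1990, Chapter 4)
gives $\dim F\ge d(m-I(Q))$. Part (ii) gives the matching upper bound.
\eop

\section{Applications}\label{sec4}

Condition (C) is assumed throughout this section. All statements hold
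on the single event of Theorem~\ref{main}, and so simultaneously for
all values of their parameters.

\subsection{Inhomogeneous Poisson limits}

In Dabrowski, Ivanoff and Kulik (2006), inhomogeneous limits come from
regular variation of the density, for instance at a zero. At
exceptional points they arise even from a uniform sample. Let
$\lambda\ge0$ be locally integrable on $\R^d$ and continuously
differentiable away from $0$. Put
$$\widetilde\lambda(y)=\lambda(y)+\frac1d\,y\cdot\nabla\lambda(y),\qquad
I_\lambda=\int_{\R^d}\varphi(\widetilde\lambda(y))\,dy,$$
with $I_\lambda=\infty$ if $\widetilde\lambda$ takes a negative value.

\begin{cor}
The logarithmic averages of $\delta_{N^{(n)}(x)}$ converge, at some
$x\in G$, to the law of the Poisson process with intensity $\lambda$ if
and only if $I_\lambda\le1$. The set of such $x$ then has dimension
$d(1-I_\lambda)$.
\end{cor}

\pf The map $\Psi(\xi)=\xi([0,1]\times\cdot)$ is continuous at every
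$\xi$ with no point on $\{t=1\}$. By Lemma~\ref{inv}(a),
Corollary~\ref{contr} applies to it. Suppose that $Q$ is invariant and
$\Psi Q$ is the given Poisson law. By invariance,
$$\E_Q\,\xi([0,t]\times A)=\int_At\lambda(t^{1/d}y)\,dy .$$
The derivative of the integrand in $t$ is
$\widetilde\lambda(t^{1/d}y)$. So this function is non-negative, and is
the mean density of $\xi$ on $\{t>0\}$. For bounded $\psi$ with compact
support in the slab, the entropy inequality gives
$$H_T(Q)\ge\int\big(\psi(t,y)\widetilde\lambda(t^{1/d}y)-e^{\psi(t,y)}+1\big)\,dt\,dy .$$
Taking the supremum over $\psi$ yields $I(Q)\ge I_\lambda$.

Conversely, let $\widetilde\lambda\ge0$. As $t\downarrow0$, the function
$t\lambda(t^{1/d}y)$ decreases to a limit that is locally integrable
and homogeneous of degree $-d$, and hence zero almost everywhere. The
Poisson process with intensity $\widetilde\lambda(t^{1/d}y)$ is
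therefore locally finite and has the required image. It is invariant,
and its cost is $I_\lambda$ by (\ref{jacod}). \eop

In particular, no constant intensity other than 1 occurs at any point
of $G$.

\subsection{Dependence between distinct points}

Suppose that both marginals of an invariant law $Q$ on $\Xi^2$ equal
$P$. Then $I(Q)$ is the mutual information rate between the two
coordinates. By Theorem~\ref{main}, \emph{an invariant coupling of two
unit Poisson processes occurs at some pair of points exactly when its
mutual information rate is at most $2$.}

Here is an explicit family. Under $P$, the values of $\log t$ at the
points of $\{tv(y)<c\}$ form a Poisson process of rate $c$ on $\R$, with
i.i.d.\ marks $t^{1/d}y$. Take a stationary $M/M/1$ queue with arrival
rate $c$ and service rate $\mu>c$. Use its arrival times as these
values for $\xi_1$, and its departure times for $\xi_2$. Generate all
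marks and all other points independently, as under $P^2$. The resulting
law $Q_{c,\mu}$ is invariant. The departures form a Poisson process of
rate $c$ (Burke, 1956), so both marginals are $P$.

\begin{cor}
There is a pair $x\in G^{(2)}$ with $\LL_n(x)\to Q_{c,\mu}$ if and only
if $c\log(\mu/c)\le2$. The set of such pairs then has dimension
$d\,(2-c\log(\mu/c))$.
\end{cor}

\pf Condition on the queue length at time $0$. On $\{tv(y)<c\}$, the
intensity of $\xi_2$ is $\mu/c$ while the server is busy and $0$
otherwise. All other intensities equal 1. In equilibrium the server is
busy with probability $c/\mu$. By (\ref{jacod}), the mean conditional
entropy is
$$Tc\Big(\frac c\mu\,\varphi(\mu/c)+1-\frac c\mu\Big)=Tc\log(\mu/c).$$
It differs from $H_T(Q_{c,\mu})$ by at most the Shannon entropy of the
initial queue length, which is finite. Hence
$I(Q_{c,\mu})=c\log(\mu/c)$, the rate found by Anantharam and Verd\'u
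(1996). Now apply Theorem~\ref{main}. \eop

Letting $\mu\downarrow c$, we see that the pairs with Poisson marginal
limits and a dependent joint limit form a set of full dimension $2d$.

\subsection{Local density estimation}

Fix $k\ge1$ and a norm on $\R^d$. Let $B_k(n,x)$ be the smallest closed
ball about $x$ that contains $k$ of $Y_1,\ldots,Y_n$. The
nearest-neighbour estimate is
$$\widehat f_k(n,x)=\frac{k}{n\,{\rm vol}\,B_k(n,x)},\qquad n\ge k .$$
At a typical point, the logarithmic distribution of $f/\widehat f_k$
converges to a gamma law with mean 1. The next result gives all the
means that occur.

\begin{cor}\label{knn}
At every $x\in G$, each limit point of the logarithmic averages of
$\delta_{f(x)/\widehat f_k(n,x)}$, regarded as laws on $[0,\infty]$,
has its mean in the interval
$$\big[(1-k^{-1/2})^2,\ (1+k^{-1/2})^2\big].$$
For each $\mu$ in this interval, the points at which these averages
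converge to a law with mean $\mu$ form a non-empty set of dimension
$d\,(1-k(\sqrt\mu-1)^2)$.
\end{cor}

\pf Let $v(y)$ now denote the volume of the ball about $0$ with $y$ on
its boundary. Let $V(\xi)\in[0,\infty]$ be the $k$th smallest value of
$v(y)$ among the points of $\xi$ with $t\le1$. Then
$V(\xi^{(n)}(x))=kf(x)/\widehat f_k(n,x)$, and $V$ is continuous at
every $\xi$ with no point on $\{t=1\}$. By Corollary~\ref{contr}, it
suffices to prove two facts. An admissible $Q$ has $a=\E_QV<\infty$ and
$I(Q)\ge(\sqrt a-\sqrt k)^2$. For each $a\ge0$, some invariant law has
$\E V=a$ and cost at most $(\sqrt a-\sqrt k)^2$.

\smallskip\noindent\emph{The lower bound.}
Under $P$, put $V_s=V(g_s\xi)$. Given the history of this process, the
$k-1$ smaller volumes are i.i.d.\ uniform on $(0,V_s)$. Indeed, an
arrival adds one more uniform variable, and given the maximum of the
$k$, the others are again uniform below it. So $V_s$ is a Markov
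process. Its initial law is gamma with shape $k$, and its generator is
$${\cal A}F(w)=wF'(w)+w\big(\E F(wU)-F(w)\big),$$
where $U$ has distribution function $u^k$ on $[0,1]$.

Let $F$ be continuous, piecewise smooth and bounded away from zero,
with $\E F(V_0)<\infty$. Let $\psi\le-{\cal A}F/F$ be bounded and lower
semicontinuous on $[0,\infty]$. The process
$F(V_s)\exp(-\int_0^s({\cal A}F/F)(V_u)\,du)$ is a positive local
martingale. Hence $\E_P\exp\int_0^\ell\psi(V_s)\,ds$ is bounded in
$\ell$. On the other hand, if $Q$ is strictly admissible,
Lemma~\ref{event} and (\ref{local}) give
$$P(\|L_\ell-Q\|<2\eps)\ge e^{-1}e^{-(I(Q)+\eps)\ell}$$
for arbitrarily large $\ell$. The map $Q'\mapsto\E_{Q'}\psi(V)$ is lower
semicontinuous at $Q$. Comparing the two estimates and letting
$\eps\to0$, we get
\begin{equation}\label{dual}
\E_Q\psi(V)\le I(Q).
\end{equation}
Mixing with $P$ extends this to all admissible $Q$.

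Let $\theta>-k$ and $\beta=\theta/(k+\theta)$. For $F(w)=w^\theta$ we
have $-{\cal A}F/F=\beta w-\theta$. We truncate this function so that it
is bounded away from zero.
\begin{itemize}
\item If $\theta>0$, take $F=(w\vee\delta)^\theta$. Then ${\cal A}F=0$
for $w<\delta$, and $\E F(wU)/F(w)\le1-\beta+\delta/w$ for $w\ge\delta$.
So $\psi=\beta(w\wedge R)-\theta-\delta$ is allowed.
\item If $\theta<0$, take $F=(w\wedge R)^\theta$. For $w\ge R$ we have
$-{\cal A}F/F=\beta w(R/w)^k\ge\beta R$, derivatives being taken from
the right. So $\psi=\beta(w\wedge R)-\theta1_{\{w<R\}}$ is allowed.
\end{itemize}
Let $R\to\infty$ and $\delta\to0$ in (\ref{dual}). The first case shows
that $a<\infty$, and the two together give
$$I(Q)\ge\sup_{\theta>-k}\Big(\frac{a\theta}{k+\theta}-\theta\Big)=(\sqrt a-\sqrt k)^2 .$$

\smallskip\noindent\emph{An optimal law.}
For $a=0$, add $k$ points at $o$ to a Poisson process. For $a>0$, put
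$\gamma=\sqrt{a/k}-1$ and $\alpha=k(1+\gamma)$. In the coordinates of
(\ref{jacod}), use the intensity
$$\lambda(s,y')=\big(\min(v(y')/V_{s-},1)\big)^\gamma .$$
Start with the $k-1$ smaller volumes i.i.d.\ with density proportional
to $w^\gamma$ on $(0,V_0)$. As above, this property persists. The
process $V_s$ grows like $e^s$, jumps at rate $V_s/(1+\gamma)$, and at a
jump is multiplied by a variable with distribution function $u^\alpha$.
The gamma density $\pi(w)\propto w^{\alpha-1}e^{-w/(1+\gamma)}$
satisfies the balance equation
$$w\,\pi(w)=\int_w^\infty\frac{u}{1+\gamma}\Big(\frac wu\Big)^\alpha\pi(u)\,du .$$
It is therefore stationary, and its mean is $\alpha(1+\gamma)=a$.

Run the $k$ smallest volumes in equilibrium for $s\in\R$. Give each
arrival an independent direction, distributed as that of a uniform
point in the unit ball, and add unit rate Poisson arrivals outside the
current ball. The mean number of points with $t\le1$ and $v(y)<R$ is
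$$\int_{v(y')<R}\E\lambda(0,y')\,\log(R/v(y'))\,dy',$$
which is finite since $\gamma>-1$. We obtain an invariant law $Q$ on
$\Xi$ with $\E_QV=a$ and no point at $o$. Condition on the state at
$s=0$, and use (\ref{jacod}) and the convexity of entropy. This gives
$$I(Q)\le a\int_0^1\varphi(u^\gamma)\,du=\frac{a\gamma^2}{(1+\gamma)^2}
=(\sqrt a-\sqrt k)^2 .$$
\eop

\begin{remark}{\rm
Dabrowski, Ivanoff and Kulik (2006) observed that an estimate with a
fixed number of neighbours stays random at a fixed point. Almost
surely, there is no point of $G$ at which $\widehat f_k(n,x)$ has a
positive finite limit. Otherwise Theorem~\ref{main}(i) would give an
invariant law under which $V(g_s\xi)$ equals a positive finite constant
for almost all $s$. This is impossible, because $e^{-s}V(g_s\xi)$ takes
only countably many values.}
\end{remark}

\section*{References}
\begingroup\parindent0pt\parskip3pt

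Anantharam, V. and Verd\'u, S. (1996). Bits through queues.
{\it IEEE Trans. Inform. Theory} {\bf 42}, 4--18.

Attia, N. and Barral, J. (2014). Hausdorff and packing spectra, large
deviations, and free energy for branching random walks in $\R^d$.
{\it Comm. Math. Phys.} {\bf 331}, 139--187.

Barral, J. and Fan, A.-H. (2005). Covering numbers of different points
in Dvoretzky covering. {\it Bull. Sci. Math.} {\bf 129}, 275--317.

Brosamler, G. A. (1988). An almost everywhere central limit theorem.
{\it Math. Proc. Cambridge Philos. Soc.} {\bf 104}, 561--574.

Burke, P. J. (1956). The output of a queuing system. {\it Oper. Res.}
{\bf 4}, 699--704.

Dabrowski, A., Ivanoff, G. and Kulik, R. (2006). Poisson limits for
empirical point processes. arXiv:math/0605400.

Deheuvels, P. and Mason, D. M. (1995). On the fractal nature of
empirical increments. {\it Ann. Probab.} {\bf 23}, 355--387.

Donsker, M. D. and Varadhan, S. R. S. (1983). Asymptotic evaluation of
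certain Markov process expectations for large time, IV. {\it Comm. Pure
Appl. Math.} {\bf 36}, 183--212.

El Gamal, A. and van der Meulen, E. C. (1981). A proof of Marton's
coding theorem for the discrete memoryless broadcast channel.
{\it IEEE Trans. Inform. Theory} {\bf 27}, 120--122.

Fahrner, I. and Stadtm\"uller, U. (1998). On almost sure max-limit
theorems. {\it Statist. Probab. Lett.} {\bf 37}, 229--236.

Falconer, K. (1990). {\it Fractal Geometry}. Wiley, Chichester.

Georgii, H.-O. and Zessin, H. (1993). Large deviations and the maximum
entropy principle for marked point random fields. {\it Probab. Theory
Related Fields} {\bf 96}, 177--204.

Hochman, M. (2010). Dynamics on fractals and fractal distributions.
arXiv:1008.3731.

Hu, Z.-N., Li, B. and Wang, Y. (2026). A note on uniform random
covering problems in metric spaces. arXiv:2603.00499.

Jacod, J. (1975). Multivariate point processes: predictable projection,
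Radon--Nikodym derivatives, representation of martingales.
{\it Z. Wahrsch. Verw. Gebiete} {\bf 31}, 235--253.

Kahane, J.-P. (1985). {\it Some Random Series of Functions}, 2nd ed.
Cambridge University Press.

Koivusalo, H., Liao, L. and Persson, T. (2021). Uniform random covering
problems. arXiv:2103.01595.

March, P. and Sepp\"al\"ainen, T. (1997). Large deviations from the
almost everywhere central limit theorem. {\it J. Theoret. Probab.}
{\bf 10}, 935--965.

Merzbach, E. and Nualart, D. (1986). A characterization of the spatial
Poisson process and changing time. {\it Ann. Probab.} {\bf 14},
1380--1390.

Orey, S. and Taylor, S. J. (1974). How often on a Brownian path does
the law of iterated logarithm fail? {\it Proc. London Math. Soc.}
{\bf 28}, 174--192.

Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of
random interlacements. {\it J. Eur. Math. Soc.} {\bf 17}, 2545--2593.

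Resnick, S. I. (1987). {\it Extreme Values, Regular Variation, and
Point Processes}. Springer, New York.

Schatte, P. (1988). On strong versions of the central limit theorem.
{\it Math. Nachr.} {\bf 137}, 249--256.

\endgroup
\end{document}
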